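\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}
\begin{frontmatter}

\title{Recurrence for the ratio of extreme eigenvalues of a beta-Wishart matrix\\ with arbitrary covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We obtain the exact distribution of the ratio of the extreme nonzero eigenvalues of a singular or nonsingular beta-Wishart matrix, for every $\beta>0$ and every covariance matrix. This gives both the size and the power of the corresponding sphericity test. The distribution is a mixture of beta distributions. Its weights are generated by an explicit recurrence that involves no Jack polynomials, and the truncation error is bounded uniformly in the covariance matrix. Under sphericity, each weight costs $O(r^2)$ arithmetic operations, where $r$ is the rank. The recurrence comes from a Fuchsian differential system, whose size in this case is the smallest possible for all $\beta$ outside a discrete set.
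\end{abstract}

\end{frontmatter}

\section{Introduction}

\noindent
Let $\ell_1>\dots>\ell_r$ be the nonzero eigenvalues of an $m\times m$ beta-Wishart matrix with $n$ degrees of freedom and covariance matrix $\Sigma$, where $r=\min(m,n)$. The statistic $x=1-\ell_r/\ell_1$ tests sphericity even when $m>n$, and it is equivalent to the condition number of the data matrix. For real nonsingular matrices, Pillai et al.~\cite{Pillai1969} and Sugiyama~\cite{Sugiyama1970} studied eigenvalue ratios through zonal polynomial series; see also Anderson and Wells~\cite{Anderson2009}. Ratnarajah et al.~\cite{Ratnarajah2004} treated complex matrices. The main theorem of Shimizu and Hashiguchi~\cite{SH} gives the density of $x$ for $m>n$, $\beta=1,2,4$ and $\Sigma=\sigma^2I_m$. Their series runs over three partitions and contains the linearization coefficients of Jack polynomials, for which they supplied an algorithm. For fixed $n$, the number of partitions of degree $K$ that it involves is of order $K^{n-2}$.

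Formulas without partitions are known in special cases. For $\beta=2$, Matthaiou et al.~\cite{Matthaiou2010} reduced the distribution of the condition number to one scalar integral, also for correlated matrices. Movassagh and Edelman~\cite{Movassagh} solved the $2\times2$ case for general $\beta$. For $\Sigma=I_m$, Edelman and Sutton~\cite{Edelman2005} obtained asymptotically sharp tail bounds, and Chiani~\cite{Chiani2017} evaluated the probability that all eigenvalues of a real or complex matrix lie in a given interval.

Differential equations offer another route. Davis~\cite{Davis1972} derived first-order systems for the marginal null distributions of eigenvalues. Forrester and Rains~\cite{FR2012} and Forrester and Kumar~\cite{FKtrace,FKmarginal} developed such systems for general $\beta$, including their passage through Laplace transforms. For a real Wishart matrix with general $\Sigma$, Hashiguchi et al.~\cite{HNTT2013} computed the distribution of $\ell_1$ from a system of size $2^m$. We know of no corresponding system for the ratio $\ell_r/\ell_1$ with general $r$, even under the null hypothesis.

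In this paper, we construct such a system and use it to improve the theorem of \cite{SH} in three respects. First, our formula holds for all $\Sigma>0$, all $\beta>0$ and all $m,n\ge2$. Second, it is a single series of positive terms with an error bound that does not depend on $\Sigma$. Third, the cost of each term is polynomial in $r$ whenever $\Sigma$ has a bounded number of distinct eigenvalues. Section~\ref{sec:02} describes the algorithm that generates the terms. In Section~\ref{sec:03}, we derive the distribution (Theorem~\ref{thm:main}) and determine the least order of a differential equation for its density (Theorem~\ref{thm:order}). Operation counts and an exact computation are given in Section~\ref{sec:04}.

The derivation combines two known ideas. One is the integration by parts in Selberg-type integrals of Aomoto~\cite{Aomoto1987}. The other is the replacement of a symmetric kernel by a nonsymmetric one that satisfies first-order equations, as in Matsuo~\cite{Matsuo1992} and Opdam~\cite{Opdam1993}. The intermediate equations \eqref{pde} are of the Knizhnik--Zamolodchikov type considered by Felder et al.~\cite{FMTV2000}.

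\section{Algorithm for the coefficients of the density}\label{sec:02}

Let $m,n\ge2$ be integers and let $\beta>0$. We use the notation
\begin{gather*}
\theta=\beta/2,\qquad r=\min(m,n),\qquad p=\theta(|m-n|+1)-1,\qquad \rho=\theta r(r-1),\\
N=\theta mn=r(p+1)+\rho,\qquad \alpha=\rho+r-1,\qquad q=p+1+(r-2)\max(p,0).
\end{gather*}
Note that $0<q\le N$. The eigenvalues of $\Sigma^{-1}$ are denoted by $a=(a_1,\dots,a_m)$. For $S\subset[m]=\{1,\dots,m\}$ we put $a_S=\sum_{i\in S}a_i$, and similarly for other vectors. The sets $S\cup\{j\}$ and $S\setminus\{i\}$ are written $S+j$ and $S-i$.

\begin{definition}\label{def1}
Let $\cI$ be the set of ordered pairs $(S,T)$ of disjoint nonempty subsets of $[m]$ with $|S|+|T|\le r$. Write $s=|S|$, $t=|T|$, $d=s+t$ and $R=[m]\setminus(S\cup T)$. For $\Phi\in\mathbb{C}^{\cI}$, set $\Phi_{S,T}=0$ when $(S,T)\notin\cI$. The integer matrices $A,B,C$ are defined by
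\begin{align*}
(A\Phi)_{S,T}&=(n+1-d)\sum_{i\in S}(\Phi_{S,T}+\Phi_{S-i,T})+\sum_{i\in S,\,j\in R}(\Phi_{S-i+j,T}+\Phi_{S+j,T}),\\
(B\Phi)_{S,T}&=(n+1-d)\sum_{i\in T}(\Phi_{S,T}-\Phi_{S,T-i})+\sum_{i\in T,\,j\in R}(\Phi_{S,T-i+j}-\Phi_{S,T+j}),\\
(C\Phi)_{S,T}&=\sum_{i\in S,\,j\in T}(\Phi_{S,T}+\Phi_{S-i+j,T-j+i}+\Phi_{S+j,T-j}+\Phi_{S-i,T+i}).
\end{align*}
We put $M=A+B+C$ and let $\Lambda$ be the diagonal matrix with entries $a_T/(a_S+a_T)$.
\end{definition}

\begin{lemma}\label{lem:matrices}
\begin{itemize}
\item[(i)] The matrix $C$ is block diagonal, with one block for each set $U=S\cup T$. The block of a set of size $d$ has spectral radius $d(d-1)$. This number is a simple eigenvalue of the block, with eigenvector $\Phi_{S,T}=\binom{d-2}{s-1}$.
\item[(ii)] The matrices $A,B,C$ are self-adjoint and positive semidefinite for the inner product
\[
\langle\Phi,\Psi\rangle=\sum_{(S,T)\in\cI}(s-1)!\,(t-1)!\,(n-d)!\;\Phi_{S,T}\overline{\Psi_{S,T}}.
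\]
If $n>m$, then $A$ is positive definite.
\end{itemize}
\end{lemma}

\begin{proof}
Each block of $C$ is nonnegative and irreducible. Hence (i) follows from the Perron--Frobenius theorem and the identity
\[
s(d-s)\left\{2\binom{d-2}{s-1}+\binom{d-2}{s}+\binom{d-2}{s-2}\right\}=s(d-s)\binom ds=d(d-1)\binom{d-2}{s-1}.
\]
For (ii), we allow $S$ to be empty and define
\[
(A_0\Phi)_{S,T}=(n-d)\Phi_{S,T}+\sum_{j\in R}\Phi_{S+j,T},\qquad
(C_0\Phi)_{S,T}=(t-1)\Phi_{S,T}+\sum_{j\in T}\Phi_{S+j,T-j}.
\]
The first expression vanishes for $d=n$, and the second for $t=1$. Expanding the sums shows that
\[
(A\Phi)_{S,T}=s(A_0\Phi)_{S,T}+\sum_{i\in S}(A_0\Phi)_{S-i,T},\qquad
(C\Phi)_{S,T}=s(C_0\Phi)_{S,T}+\sum_{i\in S}(C_0\Phi)_{S-i,T+i}.
\]
Collecting the coefficients of $(A_0\Phi)_{S,T}$ and $(C_0\Phi)_{S,T}$, we obtain
\begin{align*}
\langle A\Phi,\Psi\rangle&=\sum_{s\ge0,\ t\ge1,\ d<n}s!\,(t-1)!\,(n-d-1)!\,(A_0\Phi)_{S,T}\overline{(A_0\Psi)_{S,T}},\\
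\langle C\Phi,\Psi\rangle&=\sum_{s\ge0,\ t\ge2,\ d\le r}s!\,(t-2)!\,(n-d)!\,(C_0\Phi)_{S,T}\overline{(C_0\Psi)_{S,T}},
\end{align*}
where the sums run over pairs of disjoint sets. This proves the assertion for $A$ and $C$. The isometric involution $\Phi_{S,T}\mapsto(-1)^d\Phi_{T,S}$ conjugates $A$ into $B$. If $n>m$, then $d<n$ for every pair, and $A_0\Phi=0$ implies $\Phi=0$ by descending induction on $d$.
\end{proof}

We need the following facts on the Dunkl kernel of type $A_{m-1}$ with multiplicity $\theta$, all of which are stated in R\"osler~\cite[Section~2]{Rosler2020}. Let $\sigma_{ij}$ exchange the coordinates $z_i$ and $z_j$. There is a unique analytic function $\cK$ on $\mathbb{R}^m$ such that $\cK(0)=1$ and
\begin{align}\label{K1}
\partial_i\cK(z)+\theta\sum_{j\ne i}\frac{\cK(z)-\cK(\sigma_{ij}z)}{z_i-z_j}=-a_i\cK(z),\qquad i\in[m].
\end{align}
By R\"osler~\cite{Rosler1999}, there is a probability measure $\mu$ on the convex hull of the permutations of $a$ such that
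\begin{align}\label{K2}
\cK(z)=\int\exp\Bigl(-\sum_{i=1}^m\xi_iz_i\Bigr)\,\mu(d\xi).
\end{align}
By Baker and Forrester~\cite{BF1998}, the average over all permutations is
\begin{align}\label{K3}
\frac1{m!}\sum_{\sigma}\cK(\sigma z)={}_0F_0(-a,z):=\sum_{\kappa}\frac{C^\beta_\kappa(-a)\,C^\beta_\kappa(z)}{|\kappa|!\,C^\beta_\kappa(I_m)},
\end{align}
where the Jack polynomials are normalized by $\sum_{|\kappa|=k}C^\beta_\kappa(z)=(z_1+\dots+z_m)^k$.

The initial value of our recurrence involves the numbers
\begin{align}\label{hU}
h_U=\int\xi_U^{-N}\mu(d\xi),\qquad U\subset[m],\quad |U|=r.
\end{align}
They are explicit in two cases: $h_U=(\mathrm{tr}\,\Sigma^{-1})^{-N}$ if $n\ge m$, and $h_U=(\sigma^2/r)^N$ if $\Sigma=\sigma^2I_m$. In the remaining case they are given by a geometrically convergent series.

\begin{lemma}\label{lem:h}
Let $a_*=\max_Ua_U$, $\delta=1-\min_Ua_U/a_*$ and $(Lb)_U=\sum_{i\in U,\,j\notin U}(b_U-b_{U-i+j})$, where $|U|=r$. Define vectors $b_k$ by $b_0=(1,\dots,1)^\top$ and
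\[
(kI+\theta L)b_k=(N+k-1)\,\diag(1-a_U/a_*)\,b_{k-1},\qquad k\ge1.
\]
Then $h_U=a_*^{-N}\sum_{k\ge0}(b_k)_U$ and $0\le(b_k)_U\le(N)_k\delta^k/k!$.
\end{lemma}

\begin{proof}
The graph Laplacian $L$ is positive semidefinite, so $b_k$ is well defined. Sum \eqref{K1} over $i\in U$. The terms with $j\in U$ cancel in pairs. Evaluating the result on multiples of the indicator vector $1_U$, we find that
\[
\psi_U(y)=e^y\,\cK(y1_U/a_*)=\int e^{y(1-\xi_U/a_*)}\mu(d\xi)
\]
satisfies $y\psi'+\theta L\psi=y\,\diag(1-a_U/a_*)\psi$. Comparison of Taylor coefficients gives
\[
(b_k)_U=\frac{(N)_k}{k!}\int(1-\xi_U/a_*)^k\mu(d\xi).
\]
Since $0\le1-\xi_U/a_*\le\delta<1$ on the support of $\mu$, both assertions follow from the binomial series.
\end{proof}

We define the constants
\begin{gather*}
c=\prod_{j=1}^r\frac{\Gamma(\theta)}{\Gamma(j\theta)\,\Gamma\{(|m-n|+j)\theta\}},\qquad
\tilde c=\frac{(m-r)!}{m!}\,c\,|\Sigma|^{-\theta n},\\
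J=\prod_{j=1}^{r-2}\frac{\Gamma(j\theta)\,\Gamma\{(j+1)\theta\}\,\Gamma\{(j+1)\theta+1\}}{\Gamma(\theta)\,\Gamma\{(r+j)\theta+1\}}.
\end{gather*}

\begin{algorithm}\label{alg}
\[
\text{Input: } m,\ n,\ \beta,\ \Sigma\qquad\text{Output: } f_0,f_1,f_2,\dots
\]
\begin{enumerate}
\item Set $(V_0)_{S,T}=0$ for $d<r$, and
\begin{align}\label{V0}
(V_0)_{S,T}=\tilde c\,\Gamma(N)\,(r-1)!\,J\binom{r-2}{s-1}h_{S\cup T}\qquad\text{for } d=r.
\end{align}
Set $Y_0=V_0$ and $Z_0=\Lambda MV_0$.
\item For $k=1,2,\dots$, compute
\begin{align}\label{rec}
\begin{split}
V_k&=\{(k+\rho)I-\theta C\}^{-1}\{(qI-\theta B)Y_{k-1}+\theta Z_{k-1}\},\\
Y_k&=Y_{k-1}+V_k,\qquad Z_k=\Lambda(Z_{k-1}+MV_k).
\end{split}
\end{align}
\item Return $f_k=\sum_{i\ne j}(V_{k+r-2})_{\{i\},\{j\}}$.
\end{enumerate}
\end{algorithm}

The inverse in \eqref{rec} exists because $\theta C$ has spectral radius $\rho$ by Lemma~\ref{lem:matrices}(i).

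Repeated eigenvalues of $\Sigma$ reduce the size of the recurrence. Every permutation of $[m]$ that fixes $a$ commutes with $A,B,C,\Lambda$, and it fixes $V_0$ by Lemma~\ref{lem:h}. Algorithm~\ref{alg} therefore runs in the subspace $\cH\subset\mathbb{C}^{\cI}$ of vectors fixed by all these permutations.

\begin{example}\label{ex:null}
Let $\Sigma=\sigma^2I_m$. The entries of a vector in $\cH$ depend only on $(s,t)$, where $s,t\ge1$ and $d=s+t\le r$. Thus $\dim\cH=r(r-1)/2$. On $\cH$ we have $\Lambda=\diag(t/d)$ and
\begin{align}\label{nullABC}
\begin{split}
(A\Phi)_{s,t}&=s\{(n+1-d)(\Phi_{s,t}+\Phi_{s-1,t})+(m-d)(\Phi_{s,t}+\Phi_{s+1,t})\},\\
(B\Phi)_{s,t}&=t\{(n+1-d)(\Phi_{s,t}-\Phi_{s,t-1})+(m-d)(\Phi_{s,t}-\Phi_{s,t+1})\},\\
(C\Phi)_{s,t}&=st\,(2\Phi_{s,t}+\Phi_{s+1,t-1}+\Phi_{s-1,t+1}).
\end{split}
\end{align}
The output is $f_k=m(m-1)(V_{k+r-2})_{1,1}$. The matrices for two small cases are listed in the Appendix.
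\end{example}

\section{Distribution of the ratio of extreme eigenvalues for arbitrary covariance}\label{sec:03}

For $\beta=1,2,4$, let $W=XX^*\sim W_m^\beta(n,\Sigma)$, where $X$ has $n$ independent real, complex or quaternion Gaussian columns with mean zero and covariance matrix $\Sigma$. We test
\[
H_0:\Sigma=\sigma^2I_m\ \text{ for some }\sigma^2>0
\]
by rejecting for large values of $x=1-\ell_r/\ell_1$. As $x$ is scale invariant, we may take $\ell_1>\dots>\ell_r>0$ to be the nonzero eigenvalues of $\theta W$. Their joint density is
\begin{align}\label{joint}
c\,|\Sigma|^{-\theta n}\,w(\ell)\;{}_0F_0\bigl(-a,(\ell_1,\dots,\ell_r,0,\dots,0)\bigr),\qquad
w(\ell)=\prod_{k=1}^r\ell_k^{\,p}\prod_{k<l}(\ell_k-\ell_l)^\beta.
\end{align}
See James~\cite{James1964} and Dubbs et al.~\cite{Dubbs2013} for $n\ge m$, and Shimizu and Hashiguchi~\cite[Theorem~6]{SHjmva} for $m>n$.

For other $\beta>0$, the notation $W\sim W^\beta_m(n,\Sigma)$ means that the eigenvalues have the density \eqref{joint}, as in \cite{Dubbs2013}. To see that its mass is one, rescale so that $0<a_i\le1$. Then ${}_0F_0(-a,z)=e^{-\sum z_i}\,{}_0F_0(1-a,z)$ is a series of nonnegative terms. It is integrated termwise by the standard formulas (see \cite[Section~5]{Rosler2020} and \cite[Chapters~12 and~13]{Forrester2010})
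\begin{gather*}
c\int w(\ell)e^{-\sum\ell_k}C^\beta_\kappa(\ell)\,d\ell=(\theta\max(m,n))^\beta_\kappa\,C^\beta_\kappa(I_r),\qquad
\frac{C^\beta_\kappa(I_r)}{C^\beta_\kappa(I_m)}=\frac{(\theta r)^\beta_\kappa}{(\theta m)^\beta_\kappa},\\
\sum_\kappa(\theta n)^\beta_\kappa\,\frac{C^\beta_\kappa(1-a)}{|\kappa|!}=\prod_{i=1}^ma_i^{-\theta n}=|\Sigma|^{\theta n},
\end{gather*}
where $(b)^\beta_\kappa=\prod_i(b-(i-1)\theta)_{\kappa_i}$.

We now attach labels to the eigenvalues. Let $e_1,\dots,e_m$ be the standard basis of $\mathbb{R}^m$. For each injection $\tau:[r]\to[m]$, consider the chamber of points $z=\sum_k\ell_ke_{\tau(k)}$ with $\ell_1>\dots>\ell_r>0$. On the disjoint union of these chambers we place the measure
\[
\tilde c\;w(\ell)\,\cK(z)\,d\ell.
\]
By \eqref{K2} and \eqref{K3}, this is a probability measure under which $\ell$ has the density \eqref{joint}. We write $\mathrm{E}$ for its expectation and put $u=\ell_1$, $v=\ell_r$. For disjoint $S,T\subset[m]$, define
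\begin{align}\label{G}
G_{S,T}(z)=\lim_{\zeta\to u,\ \eta\to v}(\zeta-u)(v-\eta)\prod_{i\in S}P_i\prod_{j\in T}Q_j,\qquad
P_i=\frac{z_i}{\zeta-z_i},\quad Q_j=\frac{z_j}{z_j-\eta}.
\end{align}
Call $\tau$ admissible for $(S,T)$ if $\tau(1)\in S$, $\tau(r)\in T$ and $S\cup T\subset\tau([r])$. On an admissible chamber,
\begin{align}\label{Gexplicit}
G_{S,T}(z)=\frac{\prod_{i\in S\cup T}z_i}{\prod_{i\in S-\tau(1)}(u-z_i)\,\prod_{j\in T-\tau(r)}(z_j-v)},
\end{align}
and $G_{S,T}=0$ on all other chambers. In particular, $G_{S,T}=0$ for $(S,T)\notin\cI$, in agreement with Definition~\ref{def1}.

\begin{lemma}\label{lem:ibp}
Let $\varphi(u,v)$ be smooth with compact support in $\{u>v>0\}$. For every $(S,T)\in\cI$,
\begin{align}
\mathrm{E}\Bigl[(\partial_u\varphi-a_S\varphi)G_{S,T}+\theta\varphi\Bigl(\frac{AG}{u}+\frac{CG}{u-v}\Bigr)_{S,T}\Bigr]&=0,\label{ibp1}\\
\mathrm{E}\Bigl[(\partial_v\varphi-a_T\varphi)G_{S,T}+\theta\varphi\Bigl(\frac{BG}{v}-\frac{CG}{u-v}\Bigr)_{S,T}\Bigr]&=0.\label{ibp2}
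\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: there are no boundary terms.}
Let $\partial_S=\sum_{i\in S}\partial_i$. On an admissible chamber this is a constant tangent vector field with $\partial_Su=1$ and $\partial_Sv=0$. On the support of $\varphi$, all $\ell_k$ lie in a compact subset of $(0,\infty)$. By \eqref{Gexplicit}, the function $\Xi=\varphi\,G_{S,T}\,w\,\cK$ is a smooth function times
\[
\prod_{k<l}(\ell_k-\ell_l)^{\beta-\varepsilon_{kl}}.
\]
Here $\varepsilon_{kl}=1$ on the edges of two stars, one with labels in $S$ and one with labels in $T$, and $\varepsilon_{kl}=0$ otherwise.

The field $\partial_S$ annihilates every difference except those with exactly one label in $S$, and these have exponent $\beta>0$. Hence, on each line parallel to $\partial_S$, the function $\Xi$ vanishes at the ends of the part lying in the chamber. Adding an edge with exactly one label in $S$ to the two stars gives a forest. The differences along the edges of a forest are linearly independent, and $\beta-1>-1$. Thus $\partial_S\Xi$ is integrable, and so is $\varphi\,G_{S,T}\,w/(z_i-z_j)$ for $i\in S$, $j\notin S$. Fubini's theorem now gives $\int\partial_S\Xi\,d\ell=0$.

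\emph{Step 2: the derivative.}
If $z_i>0$, then
\[
\partial_i\log w=\frac{p-2\theta(m-r)}{z_i}+\sum_{j\ne i}\frac{2\theta}{z_i-z_j},\qquad p-2\theta(m-r)=\theta(n-m+1)-1,
\]
where the sum includes the zero coordinates. Together with \eqref{K1}, this gives
\[
\partial_i(w\cK)=w\biggl\{\Bigl(\frac{\theta(n-m+1)-1}{z_i}-a_i\Bigr)\cK(z)+\theta\sum_{j\ne i}\frac{\cK(z)+\cK(\sigma_{ij}z)}{z_i-z_j}\biggr\}.
\]
On summing over $i\in S$, the terms with $j\in S$ cancel. By \eqref{Gexplicit}, we also have $\partial_SG_{S,T}=\sum_{i\in S}G_{S,T}/z_i$ on an admissible chamber. We add the identities $\int\partial_S\Xi\,d\ell=0$ over the chambers. In the terms containing $\cK(\sigma_{ij}z)$ we substitute $z\mapsto\sigma_{ij}z$, which permutes the chambers and preserves $\ell$. The result is
\begin{align}\label{ibp3}
\mathrm{E}\Bigl[(\partial_u\varphi-a_S\varphi)G_{S,T}+\theta\varphi\sum_{i\in S}H_i\Bigr]=0,
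\end{align}
where
\[
H_i=(n-m+1)\,1_{\{z_i>0\}}\frac{G_{S,T}}{z_i}+\sum_{j\notin S}1_{\{z_i\ne z_j\}}\frac{G_{S,T}(z)-G_{S,T}(\sigma_{ij}z)}{z_i-z_j}.
\]

\emph{Step 3: closing the system.}
Direct calculation gives
\[
\frac{P_i}{z_i}=\frac{1+P_i}{\zeta},\qquad
\frac{P_i-P_j}{z_i-z_j}=\frac{(1+P_i)(1+P_j)}{\zeta},\qquad
\frac{P_iQ_j-P_jQ_i}{z_i-z_j}=\frac{(P_i+Q_i)(P_j+Q_j)}{\zeta-\eta}.
\]
By \eqref{G}, the quotients in $H_i$ are therefore equal, wherever they are defined, to
\begin{align}\label{three}
\begin{aligned}
&u^{-1}(G_{S,T}+G_{S-i,T})&&\text{for the first quotient},\\
&u^{-1}(G_{S,T}+G_{S-i,T}+G_{S-i+j,T}+G_{S+j,T})&&\text{for } j\in R,\\
&(u-v)^{-1}(G_{S,T}+G_{S-i+j,T-j+i}+G_{S+j,T-j}+G_{S-i,T+i})&&\text{for } j\in T.
\end{aligned}
\end{align}
We claim that the indicators in $H_i$ can be dropped after this substitution. They matter only when $m>n$ and $z_i=0$. In that case the first line of \eqref{three} equals $G_{S-i,T}/u$. If also $z_j=0$, the line for $j$ has the same value; for $j\in T$ this value is zero. If $G_{S-i,T}(z)=0$, nothing is added. Otherwise, all the $m-n-1$ other zero coordinates have labels in $R$, and dropping the indicators adds
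\[
\{(n-m+1)+(m-n-1)\}\,G_{S-i,T}/u=0.
\]
This proves the claim. Since $(n-m+1)+|R|=n+1-d$, we obtain $\sum_{i\in S}H_i=\{AG/u+CG/(u-v)\}_{S,T}$. Thus \eqref{ibp3} is \eqref{ibp1}.

For \eqref{ibp2}, we repeat the argument with $\partial_T=\sum_{i\in T}\partial_i$, for which $\partial_Tu=0$ and $\partial_Tv=1$. The identities needed in Step~3 are now
\[
\frac{Q_i}{z_i}=\frac{Q_i-1}{\eta},\qquad
\frac{Q_i-Q_j}{z_i-z_j}=-\frac{(Q_i-1)(Q_j-1)}{\eta},\qquad
\frac{Q_iP_j-Q_jP_i}{z_i-z_j}=-\frac{(P_i+Q_i)(P_j+Q_j)}{\zeta-\eta},
\]
and the common value at zero coordinates is $-G_{S,T-i}/v$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $W\sim W_m^\beta(n,\Sigma)$ with $m,n\ge2$, $\beta>0$ and $\Sigma>0$. The density of $x=1-\ell_r/\ell_1$ is
\begin{align}\label{density}
f(x)=x^{\alpha-1}(1-x)^{q-1}\sum_{k=0}^\infty f_k\,x^k,\qquad 0<x<1,
\end{align}
where the $f_k$ are given by Algorithm~\ref{alg}, and $f_k>0$ for all $k$. Moreover, $g(x)=x^\rho(1-x)^q\sum_{k\ge0}V_kx^k$ satisfies
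\begin{align}\label{ode}
g'(x)=\theta\Bigl\{\frac Cx-\frac B{1-x}+\Lambda(I-x\Lambda)^{-1}M\Bigr\}g(x),\qquad
f(x)=\frac1{1-x}\sum_{i\ne j}g_{\{i\},\{j\}}(x).
\end{align}
\end{theorem}

\begin{proof}
\emph{Step 1: the differential system.}
Let $\Phi_{S,T}(u,v)$ be the integral of $\tilde c\,G_{S,T}\,w\,\cK$ over $\ell_2,\dots,\ell_{r-1}$, summed over the chambers. Then $\mathrm{E}[\varphi G]=\iint\varphi\,\Phi\,du\,dv$. Put $\Psi(u,x)=\Phi(u,u(1-x))$ and substitute
\[
\ell_k=u(1-xy_k),\qquad 0=y_1<y_2<\dots<y_{r-1}<y_r=1.
\]
We write $dy=dy_2\cdots dy_{r-1}$; for $r=2$ there is no integration over $y$. From \eqref{K2} and \eqref{Gexplicit},
\begin{align}\label{Psi}
\Psi_{S,T}(u,x)=\tilde c\,u^Nx^{\rho+r-d}\sum_{\tau\text{ admissible}}\iint\Pi_\tau(x,y)\exp\Bigl\{-u\sum_{k=1}^r\xi_{\tau(k)}(1-xy_k)\Bigr\}\mu(d\xi)\,dy,
\end{align}
where
\[
\Pi_\tau(x,y)=\prod_{k=1}^r(1-xy_k)^p\prod_{\tau(k)\in S\cup T}(1-xy_k)\;
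\frac{\prod_{k<l}(y_l-y_k)^\beta}{\prod_{k>1,\,\tau(k)\in S}y_k\;\prod_{k<r,\,\tau(k)\in T}(1-y_k)}.
\]
The last factor is integrable and does not depend on $x$. Hence $\Psi$ is smooth. Furthermore, $\Psi$, $u\partial_u\Psi$ and $\partial_x\Psi$ are $O(u^N(1+u)e^{-u\min_ia_i})$, locally uniformly in $x\in(0,1)$. Lemma~\ref{lem:ibp} now states that
\begin{align}\label{pde}
\partial_u\Phi=\Bigl\{-\diag(a_S)+\frac{\theta A}u+\frac{\theta C}{u-v}\Bigr\}\Phi,\qquad
\partial_v\Phi=\Bigl\{-\diag(a_T)+\frac{\theta B}v-\frac{\theta C}{u-v}\Bigr\}\Phi.
\end{align}
In the variables $(u,x)$, these equations read
\[
u\partial_u\Psi=\{\theta M-u\,\diag(a_S+(1-x)a_T)\}\Psi,\qquad
\partial_x\Psi=\Bigl\{u\,\diag(a_T)+\frac{\theta C}x-\frac{\theta B}{1-x}\Bigr\}\Psi.
\]
For the moment, define $g(x)=\int_0^\infty\Psi\,du/u$ and $g^+(x)=\int_0^\infty\Psi\,du$. The bounds above allow us to integrate both equations against $du/u$, which yields
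\[
\diag(a_S+(1-x)a_T)\,g^+=\theta Mg,\qquad
g'=\diag(a_T)\,g^++\theta\Bigl(\frac Cx-\frac B{1-x}\Bigr)g.
\]
Elimination of $g^+$ gives the differential system in \eqref{ode}. Since $\sum_{i\ne j}G_{\{i\},\{j\}}=uv$, the joint density of $(u,v)$ is $\sum_{i\ne j}\Phi_{\{i\},\{j\}}/(uv)$. The change to $(u,x)$ has Jacobian $u$, and the formula for $f$ in \eqref{ode} follows.

\emph{Step 2: the recurrence.}
Integration of \eqref{Psi} gives
\begin{align}\label{gint}
g_{S,T}(x)=\tilde c\,\Gamma(N)\,x^{\rho+r-d}\sum_{\tau\text{ admissible}}\iint\Pi_\tau(x,y)\Bigl\{\sum_{k=1}^r\xi_{\tau(k)}(1-xy_k)\Bigr\}^{-N}\mu(d\xi)\,dy.
\end{align}
For complex $|x|<1$ we have $\Re(1-xy_k)\ge1-|x|>0$. Therefore $V(x)=x^{-\rho}(1-x)^{-q}g(x)$ is holomorphic in the unit disc, and $V_{S,T}(x)=O(x^{r-d})$. By Step~1,
\begin{align}\label{Vode}
V'+\frac{\rho I-\theta C}{x}\,V=(qI-\theta B)Y+\theta Z,\qquad Y=\frac{V}{1-x},\quad Z=\Lambda(I-x\Lambda)^{-1}MV.
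\end{align}
Let $V_k,Y_k,Z_k$ now denote the Taylor coefficients of $V,Y,Z$. The coefficient of $x^{k-1}$ in \eqref{Vode}, together with $Y=xY+V$ and $Z=\Lambda(xZ+MV)$, gives \eqref{rec} and the stated values of $Y_0$ and $Z_0$.

\emph{Step 3: the initial value.}
The coefficient of $x^{-1}$ in \eqref{Vode} gives $CV_0=r(r-1)V_0$. By Lemma~\ref{lem:matrices}(i), $V_0$ vanishes on the blocks with $d<r$, and it is a multiple of $\binom{r-2}{s-1}$ on each block with $|U|=r$. To find the multiple, take $s=r-1$ and $t=1$ in \eqref{gint}. There are $(r-1)!$ admissible injections, all with image $U$. At $x=0$, each contributes
\[
h_U\int_{0<y_2<\dots<y_{r-1}<1}\ \prod_{k=2}^{r-1}y_k^{\beta-1}(1-y_k)^\beta\prod_{2\le k<l\le r-1}(y_l-y_k)^\beta\,dy=h_UJ,
\]
by Selberg's integral \cite[Section~4.1]{Forrester2010} in $r-2$ variables with parameters $(2\theta,2\theta+1,\theta)$. This proves \eqref{V0}. Thus $g$ is the function in the statement. Formula \eqref{density} follows from \eqref{ode}, because $V_{\{i\},\{j\}}(x)=O(x^{r-2})$.

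\emph{Step 4: positivity.}
Each injection is admissible for exactly one pair $(\{i\},\{j\})$. Hence \eqref{gint} gives
\[
\sum_{k=0}^\infty f_kx^k=\tilde c\,\Gamma(N)\sum_\tau\iint\prod_{k=2}^{r-1}\frac{(1-xy_k)^p}{(1-x)^{\max(p,0)}}\Bigl\{\sum_{k=1}^r\xi_{\tau(k)}(1-xy_k)\Bigr\}^{-N}\prod_{k<l}(y_l-y_k)^\beta\,\mu(d\xi)\,dy.
\]
The factor with exponent $-N$ has strictly positive Taylor coefficients in $x$. Each factor of the first product has constant term one and nonnegative coefficients. For $p\le0$ this follows from the binomial series. For $p>0$ it follows from
\[
\Bigl(\frac{1-xy}{1-x}\Bigr)^p=\exp\Bigl\{p\sum_{j\ge1}\frac{1-y^j}{j}\,x^j\Bigr\},\qquad 0\le y\le1.
\]
Therefore $f_k>0$.
\end{proof}

For $m>n$, $\beta=1,2,4$ and $\Sigma=\sigma^2I_m$, the density \eqref{density} is the one studied in \cite{SH}. Theorem~\ref{thm:main} replaces the linearization coefficients used there by the three-term operators \eqref{nullABC}.

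Positivity allows us to control the truncation error by the missing mass, as in the method of mixtures of Robbins and Pitman~\cite{Robbins1949}. Let $I_x(b,q)$ denote the distribution function of the beta distribution with parameters $(b,q)$.

\begin{corollary}\label{cor:cdf}
The weights $\omega_k=f_k\,\Gamma(\alpha+k)\Gamma(q)/\Gamma(\alpha+k+q)$ are positive and sum to one. The distribution function and the moments of $x$ are
\begin{align}\label{cdf}
F(x)=\sum_{k=0}^\infty\omega_k\,I_x(\alpha+k,q),\qquad
\mathrm{E}[x^h]=\sum_{k=0}^\infty\omega_k\frac{(\alpha+k)_h}{(\alpha+k+q)_h}.
\end{align}
If $F_K$ is the sum of the terms with $k<K$ in the series for $F$, then for every $\Sigma>0$ and $0<x<1$,
\begin{align}\label{error}
0<F(x)-F_K(x)\le\Bigl(1-\sum_{k<K}\omega_k\Bigr)I_x(\alpha+K,q)\le2^{q+1}x^{K/2}.
\end{align}
\end{corollary}

\begin{proof}
Termwise integration of the positive series \eqref{density} gives \eqref{cdf} and $\sum_k\omega_k=1$. The function $I_x(b,q)$ decreases in $b$, which gives the first upper bound. It also increases in $q$. Put $b=\alpha+K$ and $q'=\lceil q\rceil$, and let $\chi$ have the beta distribution with parameters $(b,q')$. Markov's inequality gives
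\[
I_x(b,q)\le I_x(b,q')\le x^{b/2}\,\mathrm{E}[\chi^{-b/2}]=x^{b/2}\frac{(b)_{q'}}{(b/2)_{q'}}\le2^{q+1}x^{K/2}.\qedhere
\]
\end{proof}

A critical value $x_0$ of the sphericity test is obtained from \eqref{cdf} with $\Sigma=I_m$. The power against any alternative $\Sigma$ is then $1-F(x_0)$.

We next ask whether a smaller system than \eqref{ode} could exist. Define the \emph{order} of $f$ as the least order of a nonzero homogeneous linear differential equation with rational coefficients that $f$ satisfies. If $f$ is a rational linear combination of the components of a solution of a first-order rational system of size $D$, then its order is at most $D$. Indeed, $f,f',\dots,f^{(D)}$ are then linearly dependent over $\mathbb{C}(x)$.

\begin{theorem}\label{thm:order}
Fix $m,n$ and $\Sigma$, and let $D_0$ be the rank of $M$ on $\cH$. For every $\beta>0$, the order of $f$ is at most $D_0$. Suppose that one of the following holds:
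\begin{itemize}
\item[(a)] $\Sigma=\sigma^2I_m$;
\item[(b)] the diagonal entries of $\Lambda$ are distinct.
\end{itemize}
Then the order equals $D_0$ for all $\beta>0$ outside a set that has finitely many points in each bounded interval. In case (a), $D_0=r(r-1)/2$. In case (b) with $n>m$, $D_0=3^m-2^{m+1}+1$.
\end{theorem}

Condition (b) holds for almost all $\Sigma$, because the polynomial $a_Sa_{T'}-a_{S'}a_T$ in $a$ is nonzero for distinct pairs $(S,T),(S',T')\in\cI$.

\begin{proof}
All operators in this proof act on $\cH$. Let $E_\lambda$ be the spectral projections of $\Lambda$, where $0<\lambda<1$. The system \eqref{ode} has the form
\[
g'=\theta\sum_j\frac{\Omega_j}{x-x_j}\,g,
\]
where the matrices $\Omega_j$ at the distinct poles $0$, $1$ and $1/\lambda$ are $C$, $B$ and $-E_\lambda M$. They do not depend on $\theta$. By Lemma~\ref{lem:matrices}(ii), $\ker M=\ker A\cap\ker B\cap\ker C$. Hence every $\Omega_j$ annihilates $\ker M$, and the system descends to $\cH/\ker M$, which has dimension $D_0$. The functional $\gamma(\Phi)=\sum_{i\ne j}\Phi_{\{i\},\{j\}}$ also descends, since $\gamma(C\Phi)=2\gamma(\Phi)$. As $f=\gamma(g)/(1-x)$, the order is at most $D_0$.

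We show that, under (a) or (b), the $\Omega_j$ have no common invariant subspace in $\cH/\ker M$ other than zero and the whole space. Let $\cU\supset\ker M$ be invariant under all $\Omega_j$.

In case (a), each block of $C$ in \eqref{nullABC} is $\diag(st)$ times the tridiagonal matrix with rows $(1,2,1)$, which is invertible. Thus $\ker M=0$ and $D_0=r(r-1)/2$. The space $\cU$ is invariant under $M=\sum_\lambda E_\lambda M$, and hence under $M^{-1}$, every $E_\lambda$, and $A=M-B-C$. The operators $A,B,C,E_\lambda$ are self-adjoint, so they also preserve $\cU^\perp$. The projection $E_{1/r}$ has rank one, and its range is spanned by the coordinate vector with $(s,t)=(r-1,1)$. This vector therefore lies in $\cU$ or in $\cU^\perp$. By \eqref{nullABC}, $A$ is tridiagonal in $s$ for fixed $t$, and $B$ is tridiagonal in $t$ for fixed $s$, with all entries next to the diagonal nonzero. Repeated application of $A$ produces all coordinate vectors with $t=1$, and then $B$ produces all the others. Hence $\cU$ or $\cU^\perp$ equals $\cH$.

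In case (b), the $a_i$ are distinct, so $\cH=\mathbb{C}^{\cI}$, and each $E_\lambda$ projects onto one coordinate. If $\cU\ne\ker M$, then $E_\lambda M\cU\ne0$ for some $\lambda$, so $\cU$ contains a coordinate vector. Applying the operators $E_\lambda M$ again, we see that $\cU$ contains all its neighbours in the graph of nonzero entries of $M$. This graph is undirected by Lemma~\ref{lem:matrices}(ii). The off-diagonal entries of $A$, $B$ and $C$ occupy different positions, so they do not cancel in $M$. Those of $A$ and $B$ allow us to remove elements until $s=t=1$ and to exchange an element with one of $R$. Those of $C$ allow us to exchange the two remaining elements. The graph is therefore connected, and $\cU=\cH$. If $n>m$, Lemma~\ref{lem:matrices}(ii) gives $\ker M=0$, so $D_0=|\cI|=3^m-2^{m+1}+1$.

By Burnside's theorem, some $D_0^2$ words in the $\Omega_j$ form a basis of the endomorphisms of $\cH/\ker M$. We now use the classical expansion of monodromy matrices due to Lappo-Danilevsky. Let $\mathcal{M}_j(\theta)$ be the monodromy of the quotient system along a loop based at $1/2$ that encircles only $x_j$. Picard iteration shows that $\mathcal{M}_j$ is entire in $\theta$ and that
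\[
\mathcal{M}_j(\theta)=I+2\pi\mathrm{i}\,\theta\,\Omega_j+O(\theta^2).
\]
Form the same words in the matrices $(\mathcal{M}_j(\theta)-I)/(2\pi\mathrm{i}\theta)$. The determinant of their coordinates is an entire function of $\theta$ that is nonzero at $\theta=0$. It has finitely many zeros in each bounded set, and away from them the monodromy representation is irreducible.

For such $\theta>0$, the image of $g$ in the quotient is nonzero because $f\ne0$. Its analytic continuations therefore span the whole solution space. The solutions $\hat g$ with $\gamma(\hat g)\equiv0$ form a proper subspace invariant under monodromy, which must be zero. Hence the continuations of $f$ span a space of dimension $D_0$. They satisfy every linear equation with rational coefficients that $f$ satisfies, so the order is at least $D_0$.
\end{proof}

\section{Computational cost and an exact example}\label{sec:04}

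By \eqref{error} and $q\le N$, the truncation error at $x$ is at most $\varepsilon$ as soon as
\[
K\ge\frac{2\{(N+1)\log2+\log(1/\varepsilon)\}}{1-x},
\]
whatever the matrix $\Sigma$ is. Suppose that $\Sigma$ has $\nu$ distinct eigenvalues. An entry of a vector in $\cH$ depends only on how many elements of $S$ and of $T$ belong to each of the $\nu$ groups of equal eigenvalues. Therefore
\[
D=\dim\cH\le\min\left\{\binom{r+2\nu}{2\nu},\ (2m)^r\right\}.
\]
Once $V_0$ and the matrices on $\cH$ are formed, the coefficients $f_0,\dots,f_{K-1}$ require $O((K+r)D^3)$ arithmetic operations. For fixed $\nu$, which includes all alternatives with a fixed number of spikes, this count is polynomial in $r$. For fixed $n$ and arbitrary $\Sigma$, it is polynomial in $m$. Under the null hypothesis, the matrices \eqref{nullABC} have at most three nonzero entries in each row, and the blocks of $C$ are tridiagonal. The count then drops to $O((K+r)r^2)$.

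There are three limitations. First, $D$ is exponential when $\Sigma$ is generic and both $m$ and $n$ are large. By Theorem~\ref{thm:order}, no rational linear system avoids this for $n>m$ and generic $\beta$. Second, when $m>n$ and $\Sigma$ is not scalar, the initial value is itself the sum of the series in Lemma~\ref{lem:h}. Third, the counts refer to exact arithmetic, and we do not analyse rounding errors.

\begin{example}\label{ex:exact}
Let $\beta=1$, $m=4$, $n=3$ and $\Sigma=I_4$. Then $p=0$, $q=1$, $\rho=3$, $\alpha=5$, $N=6$, $\tilde c=1/6$, $J=1/2$ and $h_U=3^{-6}$. Order the indices as $(s,t)=(1,1),(2,1),(1,2)$. Algorithm~\ref{alg} gives
\[
V_0=\frac{20}{729}\,(0,1,1)^\top,\qquad
V_1=\frac{20}{729}\Bigl(\frac13,\frac73,\frac83\Bigr)^\top,\qquad
V_2=\frac{20}{729}\Bigl(1,\frac{59}{18},\frac{77}{18}\Bigr)^\top,\qquad
(V_3)_{1,1}=\frac{20}{729}\cdot\frac{161}{90}.
\]
Since $f_k=12(V_{k+1})_{1,1}$, we obtain
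\[
f(x)=\frac{80}{729}\,x^4\Bigl(1+3x+\frac{161}{30}x^2+\cdots\Bigr).
\]
In this case \eqref{joint} can also be integrated directly:
\[
f(x)=480\,x^4\int_0^1\frac{y(1-y)}{(3-x-xy)^6}\,dy=\frac{8x^4(90-90x+23x^2)}{(3-x)^4(3-2x)^4}.
\]
The Taylor expansion of this function agrees with the output of the algorithm. As $f$ is rational here, the exceptional set in Theorem~\ref{thm:order} can be nonempty.
\end{example}

\section*{Appendix. Matrices of the recurrence in two small cases}

\begin{itemize}
\item $n=3$, $m\ge3$, $\Sigma=\sigma^2I_m$, with indices $(s,t)=(1,1),(2,1),(1,2)$.
\end{itemize}
\begin{gather*}
A=\begin{pmatrix}m&m-2&0\\2&2m-4&0\\0&0&m-2\end{pmatrix},\quad
B=\begin{pmatrix}m&0&2-m\\0&m-2&0\\-2&0&2m-4\end{pmatrix},\quad
C=\begin{pmatrix}2&0&0\\0&4&2\\0&2&4\end{pmatrix},\\
\Lambda=\diag\Bigl(\frac12,\frac13,\frac23\Bigr),\qquad f_k=m(m-1)\,(1,0,0)\,V_{k+1}.
\end{gather*}
\begin{itemize}
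\item $n=2$, $m\ge3$, $\Sigma^{-1}=\diag(b,1,\dots,1)$, with indices represented by $(S,T)=(\{1\},\{2\}),(\{2\},\{1\}),(\{2\},\{3\})$.
\end{itemize}
\begin{gather*}
A=\begin{pmatrix}1&0&m-2\\0&m-1&0\\1&0&m-2\end{pmatrix},\quad
B=\begin{pmatrix}m-1&0&0\\0&1&m-2\\0&1&m-2\end{pmatrix},\quad
C=\begin{pmatrix}1&1&0\\1&1&0\\0&0&2\end{pmatrix},\\
\Lambda=\diag\Bigl(\frac1{1+b},\frac b{1+b},\frac12\Bigr),\qquad f_k=(m-1)\,(1,1,m-2)\,V_k.
\end{gather*}

\end{document}
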